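# Second Moments Suffice: A Short Regret Proof for Contextual Bandits with Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with post-serving contexts, some features that determine the reward are revealed only after an arm is chosen. Wang, Ye, Feng, Badanidiyuru and Xu (2023) introduced this model and the algorithm poLinUCB. They derived the regret bound $\widetilde{\mathcal O}(T^{1-\alpha}d_u^\alpha+d_u\sqrt{TK})$ through a robust elliptical potential lemma based on matrix concentration. We prove the same bound for the same algorithm in about a page. The conditional second moment of the prediction error controls both the error at the mean context and the size of the optimistic parameter. A one-line determinant inequality and Markov's inequality then bound the sum of these moments. The only external result we use is the standard confidence ellipsoid for ridge regression.

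## 1 Introduction

Contextual bandits model repeated decisions made with side information. Often part of that information arrives late. A delivery platform, for example, knows the customer's address before it recommends a restaurant, but learns the traffic on the route afterwards. Wang et al. (2023) call the early features $x$ the *pre-serving context* and the late features $z$ the *post-serving context*. They assume that $\phi^\star(x)=\mathbb E[z\mid x]$ can be learned at a rate described by an exponent $\alpha\in(0,1/2]$. Their main theorem states that poLinUCB has regret $\widetilde{\mathcal O}(T^{1-\alpha}d_u^\alpha+d_u\sqrt{TK})$ over $T$ rounds with $K$ arms and $d_u$ features.

The difficulty is that regret is measured at the mean context $(x,\phi^\star(x))$, while the regression uses the realized context $(x,z)$. Wang et al. address this by comparing the Gram matrices of the two sequences. Their argument needs the matrix Bernstein inequality, a burn-in period with its own union bound, and a partition of the arms by number of pulls. We show that the two matrices never have to be compared.

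**Main Contributions.**

- First, we give a short proof of the regret theorem (Theorem 1), with explicit constants and no lower bound on $T$. The complete argument is in Appendices B.1 and B.2. Once the algorithm's confidence sets are known to be valid, its only tail bound is Markov's inequality.
- Second, we clarify the role of the context noise. The original analysis assumes nondegenerate noise. Under that assumption we obtain the bound for every fixed regularizer $\lambda$, and without it we obtain the bound for $\lambda=d_u$. With degenerate noise and $\lambda=1$, the bound is false (Proposition 1).
- Lastly, the proof extends to the two main variants of the model. For action-dependent contexts, it improves a factor $\sqrt K$ to $K^\alpha$.

## 2 Related Works

**Linear contextual bandits.** The usual analysis combines optimism, a confidence ellipsoid and the elliptical potential lemma (EPL); see Dani et al. (2008) and Abbasi-Yadkori et al. (2011). We follow this outline and take the ellipsoid from the latter paper.

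**Contexts observed after acting.** The model, the algorithm, the one-round regret decomposition and the use of concavity to handle $\alpha$ are due to Wang et al. (2023). We know of no other proof of their theorem. The extension to dueling bandits by Oh (2026) still invokes their robust EPL.

The closest earlier result is Theorem 2 of Kirschner and Krause (2019). Their learner also acts on mean features and regresses on realized ones, but it is given the context distribution. Their analysis adds an Azuma–Hoeffding correction to the classical EPL. Adapting it is the simplest alternative route we know, and we compare with it in Section 3.2.

**Conditional forms of the EPL.** The determinant argument goes back to Lai and Wei (1982). Sums of conditional expectations of elliptical norms have also been bounded before. For instance, Kitamura et al. (2026) chain the EPL with a separate concentration lemma; see also Huang et al. (2026, Lemma F.3). Up to constants, the statement of our Lemma 1 is therefore not new. Our proof merges the two steps, using the classical exponential comparison of a sum with its conditional means (see Freedman, 1973). Our contribution is the observation that this lemma and one second-moment computation give the whole regret theorem.

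## 3 Linear Bandits with Post-Serving Contexts

**Basic setup.** Each arm $a\in[K]$ has an unknown parameter $w_a^\star=(\theta_a^\star,\beta_a^\star)\in\mathbb R^{d_x}\times\mathbb R^{d_z}$ with $\|\theta_a^\star\|,\|\beta_a^\star\|\le1$. Here $d_x,d_z\ge1$ and $d_u=d_x+d_z$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$.

### 3.1 Problem Settings and Assumptions

Round $t=1,\dots,T$ has three stages.

1. The context $x_t$ is revealed.
2. The learner plays an arm $a_t$.
3. The context $z_t=\phi^\star(x_t)+\epsilon_t$ and the reward $r_t=\langle u_t,w_{a_t}^\star\rangle+\eta_t$ are revealed, where $u_t=(x_t,z_t)$.

Let $\mathcal F_t$ be the history through stage 2 of round $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We assume that $\|u_t\|\le L_u$, that $\eta_t$ is $R_\eta$-sub-Gaussian given $\mathcal F_t$ and $z_t$, and that

$$\mathbb E_t[\epsilon_t]=0,\qquad \mathbb E_t[\epsilon_t\epsilon_t^\top]\succeq\sigma^2I\quad\text{for some }\sigma\ge0.$$

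Wang et al. work with independent noise and $\sigma>0$. This hypothesis is stated in their Lemma 1, and $\sigma$ appears in the explicit form of their regret bound. We also allow $\sigma=0$, which places no restriction on the covariance.

The mean context is $\bar u_t=\mathbb E_t[u_t]=(x_t,\phi^\star(x_t))$, and the regret is

$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{a}\,\langle\bar u_t,w_a^\star-w_{a_t}^\star\rangle .$$

Note that $\Delta_t\le2\sqrt2L_u\le3L_u$. Let $X_t=\lambda_xI+\sum_{s\le t}x_sx_s^\top$, where $\lambda_x>0$.

**Assumption 1 (Learnability of $\phi^\star$).** *There are $C_0>0$, $\alpha\in(0,1/2]$ and estimates $\widehat\phi_{t-1}$, computed from $(x_s,z_s)_{s<t}$, with the following property. For each $t\ge2$ and $\delta_0\in(0,1)$, with probability at least $1-\delta_0$,*

$$\|\widehat\phi_{t-1}(x_t)-\phi^\star(x_t)\|\le e_t:=C_0\big(\|x_t\|_{X_{t-1}^{-1}}^2\big)^\alpha\log\frac{t-1}{\delta_0}.$$

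This is the assumption of Wang et al., evaluated at the point where the algorithm uses it. They take $\lambda_x$ equal to the regularizer $\lambda$ of the reward regression. We let the two differ, so that tuning $\lambda$ does not change the assumption.

### 3.2 Warm-up: What Does a Proof Have to Control?

In round $t$, poLinUCB (Section 5.1) picks an optimistic parameter $\widetilde w_t$ from an ellipsoid of radius at most $\zeta=\widetilde{\mathcal O}(\sqrt\lambda+\sqrt{d_u})$. Write

$$v_t=\widetilde w_t-w_{a_t}^\star,\qquad b_t=\text{the last }d_z\text{ coordinates of }v_t .$$

Optimism gives $\Delta_t\le\langle\bar u_t,v_t\rangle+2e_t(1+\|b_t\|)$. Thus both $\langle\bar u_t,v_t\rangle$ and $\|b_t\|$ must be controlled.

The original proof leaves a step to be justified for each. For the first, it applies the robust EPL to $u_t$, whose noise $(0,\epsilon_t)$ has singular covariance even when $\sigma>0$. For the second, it takes the post-serving part of $\widetilde w_t$ to have norm at most one, which the ellipsoid does not ensure. We use neither step.

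Following Kirschner and Krause (2019), one could instead write $\langle\bar u_t,v_t\rangle=\langle u_t,v_t\rangle-\langle\epsilon_t,b_t\rangle$ and bound the two sums by the EPL and Azuma–Hoeffding. This takes two tools, and for the second quantity it still leaves only $\|b_t\|\le2\zeta/\sqrt\lambda$. That suffices when $\lambda=d_u$, but loses a factor $\sqrt{d_u}$ when $\lambda$ is constant. No argument that ignores $\sigma$ can reach the claimed rate for constant $\lambda$, as the following example shows.

**Proposition 1 (Degenerate noise and constant regularization).** *Let $\lambda=\lambda_x=1$, $\delta<e^{-100}$ and $2\le d_u\le T^{2\alpha}$. There is an instance with $K=2$, $L_u=R_\eta=C_0=1$ and $\epsilon_t=0$ that satisfies Assumption 1 and on which poLinUCB has regret at least $\frac12\sqrt{d_u}\,T^{1-\alpha}$.*

For $\alpha<1/2$ and $d_u\asymp T^c$ with $0<c<\min\{2\alpha,1-2\alpha\}$, this exceeds $T^{1-\alpha}d_u^\alpha+d_u\sqrt{TK}$ by a power of $T$. The proposition is proved in Appendix A. It explains the hypotheses of Theorem 1 and is not used in its proof.

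## 4 An Elliptical Potential Lemma for Conditional Means

Our one tool is the fact that the EPL survives taking a conditional expectation of each term.

**Lemma 1 (Conditional EPL).** *Let $(\mathcal F_t)$ be any filtration, and let $y_t\in\mathbb R^d$ be $\mathcal F_{t+1}$-measurable with $\|y_t\|\le L$. Fix $\lambda>0$, $\kappa\ge1+L^2/\lambda$ and $\delta_0\in(0,1)$. Set*

$$V_t=\lambda I+\sum_{s\le t}y_sy_s^\top,\qquad q_t=\|y_t\|_{V_{t-1}^{-1}}^2,\qquad \ell=\log\frac{\kappa T}{\delta_0}.$$

*Then:*

*(i) $\sum_{t\le T}q_t\le\kappa d\ell$ always;*

*(ii) $\sum_{t\le T}\mathbb E_t[q_t]\le\kappa d\ell$ with probability at least $1-\delta_0$.*

Two features of the lemma matter here.

1. It involves only the Gram matrix of the observed vectors, and it requires neither independence nor a covariance bound.
2. It handles all arms at once. Let $y_t\in\mathbb R^{Kd_u}$ contain $u_t$ in block $a_t$ and zeros elsewhere. Then $V_t$ is block diagonal, and its blocks are the Gram matrices of the arms.

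Both parts follow from $\det V_{t-1}/\det V_t\le1-q_t/\kappa$. Multiplying over $t$ gives (i), and taking conditional expectations first gives (ii). The proof is in Appendix B.1.

## 5 No Regret Learning via Second Moments

### 5.1 The Algorithm

We recall poLinUCB from Wang et al. (2023). Given a target failure probability $\delta\in(0,1)$, each confidence set is built at level $\delta_0=\delta/(T+K)$ to allow for a union bound.

**Parameter learning.** Let $n_t(a)$ count the plays of arm $a$ through round $t$, and define

$$A_{t,a}=\lambda I+\sum_{s\le t:\,a_s=a}u_su_s^\top,\qquad \widehat w_{t,a}=A_{t,a}^{-1}\sum_{s\le t:\,a_s=a}r_su_s .$$

**Confidence set construction.** Define

$$\mathcal Z_t=\{z:\|z-\widehat\phi_{t-1}(x_t)\|\le e_t\},\qquad \mathcal W_{t,a}=\{w:\|w-\widehat w_{t,a}\|_{A_{t,a}}\le\zeta_{t,a}\},$$

where

$$\zeta_{t,a}=2\sqrt\lambda+R_\eta\sqrt{d_u\log\frac{1+n_t(a)L_u^2/\lambda}{\delta_0}} .$$

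For each arm $a$, with probability at least $1-\delta_0$, we have $w_a^\star\in\mathcal W_{t,a}$ for all $t$. This is the usual guarantee for ridge regression on observed features (Appendix C).

> **Algorithm 1 (poLinUCB).** In round 1 there are no data; play arm 1. In each round $t\ge2$, observe $x_t$ and choose
> $$(a_t,\widetilde z_t,\widetilde w_t)\in\operatorname*{arg\,max}_{a\in[K],\ z\in\mathcal Z_t,\ w\in\mathcal W_{t-1,a}}\langle(x_t,z),w\rangle .$$
> Play $a_t$. After every round, use $(z_t,r_t)$ to update the estimates.

### 5.2 Regret Analysis

Set

$$\kappa=1+\frac{L_u^2}{\min\{\lambda,\lambda_x\}},\qquad \ell=\log\frac{\kappa T}{\delta_0},\qquad \zeta=2\sqrt\lambda+R_\eta\sqrt{d_u\ell},$$

so that $\zeta_{t,a}\le\zeta$ for all $t\le T$. The costs of learning $\phi^\star$ and of learning the reward parameters will be, respectively,

$$P=C_0\,\ell\,T^{1-\alpha}(\kappa d_x\ell)^\alpha,\qquad Q=2\zeta\sqrt{\kappa\,TKd_u\ell}.$$

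**Theorem 1 (Regret of poLinUCB).** *Under Assumption 1, for every $T\ge1$ and $\lambda>0$, with probability at least $1-\delta$,*

$$R_T\le3L_u+Q+2P+2P\min\Big\{\frac{Q}{\sigma T},\ \frac{2\zeta}{\sqrt\lambda}\Big\},\tag{1}$$

*where $Q/(\sigma T)=\infty$ if $\sigma=0$. In particular,*

$$R_T=\widetilde{\mathcal O}\big(T^{1-\alpha}d_x^\alpha+d_u\sqrt{TK}\big)$$

*in each of the following cases:*

*(a) $\sigma>0$, and $\lambda$ is any positive constant;*

*(b) $\sigma\ge0$ is arbitrary, and $\lambda=d_u$.*

Here $\widetilde{\mathcal O}$ hides logarithms and the constants $L_u,R_\eta,C_0,\lambda_x$. In case (a) it also hides $\lambda$ and $\sigma$, as in Wang et al. (2023). Since $d_x\le d_u$, case (a) gives their Theorem 1, without its condition $T=\Omega(\log(1/\delta))$.

The proof, in Appendix B.2, rests on the inequality

$$\mathbb E_t\big[\langle u_t,v_t\rangle^2\big]\ \ge\ \langle\bar u_t,v_t\rangle^2+\sigma^2\|b_t\|^2 .$$

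The right side contains both quantities from Section 3.2, and Lemma 1 bounds the sum of the left side.

## 6 Generalizations

Wang et al. (2023) also study the two variants below. In both, we assume case (a) or (b) of Theorem 1, and the bound $L_u$ applies to the contexts of every available action. The proofs are in Appendix B.3.

### 6.1 Generalization to Action-Dependent Contexts

Each arm now has its own context $x_{t,a}$ and its own map $\phi_a^\star$. Only the played arm's post-serving context is revealed. Assumption 1 holds for each arm at $x_{t,a}$, with that arm's samples and Gram matrix. The algorithm plays each arm once and thereafter uses a separate ball $\mathcal Z_{t,a}$ for each arm.

**Proposition 2.** *With $\delta_0=\delta/(KT+K+1)$, the regret is $\widetilde{\mathcal O}\big(T^{1-\alpha}(Kd_x)^\alpha+d_u\sqrt{TK}\big)$ with probability at least $1-\delta$.*

The corresponding first term in Wang et al. is $T^{1-\alpha}d_u^\alpha\sqrt K$.

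### 6.2 Generalization to Linear Stochastic Bandits

There is now a single parameter $w^\star$, and the learner chooses $x_t$ from a decision set $\mathcal D_t$. The optimistic maximum also ranges over $x\in\mathcal D_t$, and we assume it is attained. Since the chosen point depends on the estimate, we read Assumption 1 as holding simultaneously for all $x\in\mathcal D_t$.

**Proposition 3.** *With $\delta_0=\delta/(T+1)$, the regret is $\widetilde{\mathcal O}\big(T^{1-\alpha}d_x^\alpha+d_u\sqrt T\big)$ with probability at least $1-\delta$.*

## 7 Conclusions and Limitations

**Conclusions.** The regret bound for poLinUCB follows from the usual determinant argument with one conditional expectation inserted. The squared mean of the prediction error accounts for the regret at the mean context, and its variance controls the optimistic parameter.

**Limitations.** Like the original theorem, ours assumes bounded contexts and a learnable $\phi^\star$. Our explicit bound depends polynomially on $\kappa$, which is at most 2 when both regularizers are at least $L_u^2$. Boundedness also forces $\sigma^2\le L_u^2/d_z$, so case (b) is the more informative one when $d_z$ is large. Proposition 1 concerns poLinUCB only and is not a minimax lower bound.

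## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* 1(6):910–925, 1973.
- R. Huang, D. Li, Y. Liang and J. Yang. Breaking the computational barrier: provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242, 2026.
- J. Kirschner and A. Krause. Stochastic bandits with context distributions. *NeurIPS*, 2019. arXiv:1906.02685.
- T. Kitamura, S. Liu and C. Szepesvári. Randomized exploration for linear bandits via absolute perturbations. arXiv:2606.28616, 2026.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1):154–166, 1982.
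- Y. Oh. Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. *ICML*, 2026. arXiv:2605.01752.
- C. Wang, Z. Ye, Z. Feng, A. Badanidiyuru and H. Xu. Follow-ups also matter: improving contextual bandits via post-serving contexts. *NeurIPS*, 2023. arXiv:2309.13896.

## Appendix A: Analysis of the Warm-up Example

*Proof of Proposition 1.* Write $d=d_u$ and $g=\sqrt d\,T^{-\alpha}\le1$. Take $d_x=1$, $x_t=1$, $z_t=0$, $\eta_t=0$ and $\widehat\phi_t=\phi^\star=0$. Let $\theta_1^\star=0$, $\theta_2^\star=g$ and $\beta_1^\star=\beta_2^\star=0$. All assumptions hold, and each play of arm 1 costs $g$.

Fix a round $t\ge2$. Put $m_a=1+n_{t-1}(a)$ and $h=\log((t-1)/\delta_0)>100$. Then $m_1+m_2=t+1$, $e_t=t^{-\alpha}h$ and $A_{t-1,a}=\operatorname{diag}(m_a,1,\dots,1)$. The optimistic value of arm $a$ is

$$U_a=\widehat\theta_a+\zeta_a\sqrt{e_t^2+1/m_a},\qquad \zeta_a=2+\sqrt{d\log(m_a/\delta_0)},$$

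where $\widehat\theta_1=0$ and $\widehat\theta_2\le g$.

We claim that $m_1\ge2m_2$ throughout. This holds at $t=2$, when $(m_1,m_2)=(2,1)$. If $m_1\ge4m_2$, either action preserves it. Otherwise $2m_2\le m_1<4m_2$, so $m_2>t/5$. Using $\log(m_a/\delta_0)\le2h$ and $\alpha\le1/2$, we get

$$\zeta_1-\zeta_2\ge\frac{\sqrt d\,\log2}{2\sqrt{2h}}\ge\frac15\sqrt{\frac dh},\qquad \zeta_2\le2\sqrt{dh},\qquad m_2e_t^2\ge\frac{h^2}5 .$$

Since $U_1\ge\zeta_1e_t$ and $\sqrt{e_t^2+1/m_2}\le e_t+1/(2m_2e_t)$, it follows that

$$U_1-U_2\ge e_t\Big(\zeta_1-\zeta_2-\frac{\zeta_2}{2m_2e_t^2}\Big)-g\ge t^{-\alpha}\sqrt{dh}\,\Big(\frac15-\frac5h\Big)-g\ge\frac g2>0 .$$

So arm 1 is played, and the claim is preserved. Arm 1 therefore receives at least half of the plays, and $R_T\ge gT/2$. ∎

## Appendix B: Missing Proofs

### B.1 Proof of the Conditional EPL

*Proof of Lemma 1.* Let $D_t=\det(V_t/\lambda)$, so $D_0=1$. Every eigenvalue of $V_T/\lambda$ is at most $1+TL^2/\lambda\le\kappa T$, so $\log(D_T/\delta_0)\le d\ell$. Also $D_t=D_{t-1}(1+q_t)$ and $1+q_t\le\kappa$, which give

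$$\frac{D_{t-1}}{D_t}=1-\frac{q_t}{1+q_t}\le1-\frac{q_t}\kappa.\tag{2}$$

The right side is at most $e^{-q_t/\kappa}$. Multiplying over $t$ gives $\sum_tq_t\le\kappa\log D_T$, which proves (i).

Applying $\mathbb E_t$ to (2) gives $\mathbb E_t[D_{t-1}/D_t]\le e^{-\mathbb E_t[q_t]/\kappa}$ in the same way. Since $D_{t-1}$ is $\mathcal F_t$-measurable, the variables

$$M_t=\frac1{D_t}\exp\Big(\frac1\kappa\sum_{s\le t}\mathbb E_s[q_s]\Big)$$

satisfy $\mathbb E_t[M_t]\le M_{t-1}$, and hence $\mathbb E[M_T]\le M_0=1$. By Markov's inequality, $M_T\le1/\delta_0$ with probability at least $1-\delta_0$. On that event, $\sum_t\mathbb E_t[q_t]\le\kappa\log(D_T/\delta_0)\le\kappa d\ell$. ∎

### B.2 Proof of the Regret Bound

*Proof of Theorem 1.* Sums run over $2\le t\le T$. Write $B_t=A_{t-1,a_t}$. Recall that $v_t=\widetilde w_t-w_{a_t}^\star$ and that $b_t$ consists of its last $d_z$ coordinates.

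Apply Lemma 1(ii) to the vectors in $\mathbb R^{Kd_u}$ that contain $u_t$ in block $a_t$ and zeros elsewhere. With probability at least $1-\delta_0$,

$$\sum_t\mathbb E_t\big[\|u_t\|_{B_t^{-1}}^2\big]\le\kappa Kd_u\ell.\tag{3}$$

Let $G$ be the event that (3) holds, that $\phi^\star(x_t)\in\mathcal Z_t$ for $2\le t\le T$, and that $w_a^\star\in\mathcal W_{t,a}$ for all $t$ and $a$. It fails with probability at most $(1+(T-1)+K)\delta_0=\delta$. On $G$,

$$\|\widetilde z_t-\phi^\star(x_t)\|\le2e_t,\qquad \sqrt\lambda\,\|b_t\|\le\|v_t\|_{B_t}\le2\zeta.\tag{4}$$

**Step 1: optimism.** On $G$, the best arm together with $\phi^\star(x_t)$ and its true parameter is feasible in Algorithm 1. Therefore

$$\begin{aligned}\Delta_t&\le\langle(x_t,\widetilde z_t),\widetilde w_t\rangle-\langle\bar u_t,w_{a_t}^\star\rangle\\&=\langle\bar u_t,v_t\rangle+\langle\widetilde z_t-\phi^\star(x_t),\,\beta_{a_t}^\star+b_t\rangle\\&\le\langle\bar u_t,v_t\rangle+2e_t+2e_t\|b_t\|.\end{aligned}\tag{5}$$

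**Step 2: the second moment.** The quantities $\bar u_t$, $v_t$ and $B_t$ are $\mathcal F_t$-measurable, and $\langle u_t,v_t\rangle=\langle\bar u_t,v_t\rangle+\langle\epsilon_t,b_t\rangle$. The last term has conditional mean zero and conditional variance at least $\sigma^2\|b_t\|^2$. Together with Cauchy–Schwarz, this gives

$$\langle\bar u_t,v_t\rangle^2+\sigma^2\|b_t\|^2\le\mathbb E_t\big[\langle u_t,v_t\rangle^2\big]\le\|v_t\|_{B_t}^2\;\mathbb E_t\big[\|u_t\|_{B_t^{-1}}^2\big].$$

These inequalities hold almost surely and involve no conditioning on $G$. On $G$, we sum them and use (3) and (4):

$$\sum_t\langle\bar u_t,v_t\rangle^2+\sigma^2\sum_t\|b_t\|^2\le4\zeta^2\kappa Kd_u\ell=\frac{Q^2}T.\tag{6}$$

**Step 3: the radii.** The map $s\mapsto s^{2\alpha}$ is concave and increasing. Jensen's inequality and Lemma 1(i), applied to $x_t$ with regularizer $\lambda_x$, give

$$\sum_te_t^2\le C_0^2\ell^2\sum_t\big(\|x_t\|_{X_{t-1}^{-1}}^2\big)^{2\alpha}\le C_0^2\ell^2\,T\Big(\frac{\kappa d_x\ell}T\Big)^{2\alpha}=\frac{P^2}T.\tag{7}$$

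**Step 4: summing.** By Cauchy–Schwarz, (6) and (7) imply

$$\sum_t\langle\bar u_t,v_t\rangle\le Q,\qquad\sum_te_t\le P,\qquad\sum_te_t\|b_t\|\le\frac{PQ}{\sigma T}.$$

By (4), the last sum is also at most $2\zeta P/\sqrt\lambda$. Summing (5) and adding $\Delta_1\le3L_u$ proves (1).

In both cases (a) and (b), we have $\kappa=\mathcal O(1)$ and $\zeta=\widetilde{\mathcal O}(\sqrt{d_u})$. Hence $P=\widetilde{\mathcal O}(T^{1-\alpha}d_x^\alpha)$ and $Q=\widetilde{\mathcal O}(d_u\sqrt{TK})$. In case (a), the last term of (1) is at most $2Q/\sigma$ if $P\le T$, and if $P>T$ then trivially $R_T\le3L_uT\le3L_uP$. In case (b), that term is at most $4P(2+R_\eta\sqrt\ell)$. ∎

*Remark.* If the maximization in Algorithm 1 is restricted to $w=(\theta,\beta)$ with $\|\beta\|\le1$, the true parameters remain feasible and $\|b_t\|\le2$. The last term of (1) can then be replaced by $4P$. For that variant, the rate holds for every constant $\lambda$, even when $\sigma=0$.

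### B.3 Proofs of the Generalizations

*Proof of Proposition 2.* The initial plays cost at most $3L_u\min\{K,T\}\le3L_u\sqrt{KT}$. Let $G$ require (3), all $K$ ellipsoid events and the validity of all balls $\mathcal Z_{t,a}$. It fails with probability at most $(1+K+KT)\delta_0=\delta$.

For the remaining rounds, let $x_t$, $u_t$, $\bar u_t$, $\phi^\star$ and $e_t$ refer to the played arm. The best arm's true mean context and parameter are feasible on $G$, so Steps 1 and 2 are unchanged. In Step 3, apply Lemma 1(i) to the vectors in $\mathbb R^{Kd_x}$ that contain $x_{t,a_t}$ in block $a_t$. This replaces $d_x$ by $Kd_x$ in $P$, and Step 4 gives the claim. ∎

*Proof of Proposition 3.* Take $K=1$, and let $G$ require the balls to be valid at every $x\in\mathcal D_t$. It fails with probability at most $(T+1)\delta_0=\delta$. On $G$, each triple $(x,\phi^\star(x),w^\star)$ with $x\in\mathcal D_t$ is feasible. Thus (5) holds, with $e_t$ the radius at the chosen point. Steps 2–4 use only that the chosen point is $\mathcal F_t$-measurable, so they apply unchanged. ∎

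## Appendix C: Technical Lemmas

**Lemma 2 (Confidence ellipsoid; Abbasi-Yadkori et al., 2011, Theorem 2).** *Let $(\mathcal G_t)$ be a filtration. Let $y_t\in\mathbb R^d$ be $\mathcal G_t$-measurable, and let $\xi_t$ be $\mathcal G_{t+1}$-measurable and $R$-sub-Gaussian given $\mathcal G_t$. Fix $\lambda>0$ and $w\in\mathbb R^d$ with $\|w\|\le S$. Set*

$$V_t=\lambda I+\sum_{s\le t}y_sy_s^\top,\qquad\widehat w_t=V_t^{-1}\sum_{s\le t}\big(\langle y_s,w\rangle+\xi_s\big)y_s .$$

*Then with probability at least $1-\delta_0$, for all $t\ge0$,*

$$\|\widehat w_t-w\|_{V_t}\le S\sqrt\lambda+R\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta_0)}.$$

For arm $a$, let $\mathcal G_t$ be generated by $\mathcal F_t$ and $z_t$. Take $y_t=\mathbf 1\{a_t=a\}\,u_t$, $\xi_t=\eta_t$, $w=w_a^\star$ and $S=2$. Then $V_t=A_{t,a}$, $\widehat w_t=\widehat w_{t,a}$ and $\det(V_t/\lambda)\le(1+n_t(a)L_u^2/\lambda)^{d_u}$. Since $d_u\ge2$, the radius in Lemma 2 is at most $\zeta_{t,a}$, which gives the guarantee stated in Section 5.1.
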